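# The price of incomplete learning for continuous-time episodic reinforcement learning with linear-convex models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the regret can grow in episodic reinforcement learning with linear dynamics, unknown drift and convex, possibly nonsmooth, costs. The best bounds of Szpruch, Treetanthiploet and Zhang [arXiv:2112.10264] over $N$ episodes are $\mathcal O((\ln N)^2)$ when optimal policies are self-exploring and $\mathcal O(\sqrt N\ln N)$ otherwise. We prove that whenever incomplete learning is possible on a convex parameter set, in any dimension and for any cost in their class, the minimax regret $R_N$ satisfies $R_N/(\ln N)^3\to\infty$ and $\sum_N N^{-1}\sqrt{\ln N/R_N}<\infty$. This integral test is sharp. With one unknown parameter, a logarithmico-exponential function is the exact order of $R_N$ for some model if and only if it has order $\ln N$, or it is $\mathcal O(\sqrt N)$ and passes the test. Thus $(\ln N)^\gamma$ occurs precisely when $\gamma=1$ or $\gamma>3$. For strongly convex terminal costs and Lipschitz control penalties we raise the lower bound to $(\ln N)^4$, and we show that this is the exact order for a scalar linear-quadratic problem with an $\ell^1$ penalty.

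**Key words.** Continuous-time reinforcement learning, linear-convex, incomplete learning, minimax regret, integral test, sparse control

**AMS subject classifications.** 68Q32, 62C20, 93E35

## 1 Introduction

A controller that acts optimally for a wrong model may never observe anything that contradicts that model. This is known as *incomplete learning*, and avoiding it requires deliberate exploration. In linear-quadratic (LQ) problems with observed states, such exploration typically raises the regret from order $\ln N$ to order $\sqrt N$.

We ask what it costs in the linear-convex (LC) models of Szpruch, Treetanthiploet and Zhang [15], which allow control constraints and sparsity penalties. The cost can be polylogarithmic, but it cannot be arbitrarily close to $\ln N$, and we find the exact boundary.

### 1.1 Linear-convex control problem with known parameter

Fix $T>0$, $x_0\in\mathbb R^d$ and a $d$-dimensional Brownian motion $W$. For $\theta=(A,B)\in\mathbb R^{d\times(d+p)}$, let $V^\star(\theta)$ be the infimum, over square-integrable progressively measurable controls $\alpha$, of
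$$J(\alpha;\theta)=\mathbb E\Big[\int_0^Tf(t,X_t,\alpha_t)\,dt+g(X_T)\Big],\qquad dX_t=(AX_t+B\alpha_t)\,dt+dW_t,\quad X_0=x_0 .$$
The following assumption of [7, 15] is in force throughout.

**H.1.**
1. $f(t,x,a)=f_0(t,x,a)+h(a)$, where $h:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex. The function $f_0$ is measurable and convex in $a$, and its gradient in $(x,a)$ is Lipschitz uniformly in $t$. Both $f_0(\cdot,0,0)$ and $\partial_{(x,a)}f_0(\cdot,0,0)$ are bounded.
2. For some $\lambda>0$ and all $t$, the function $f(t,x,a)-\frac\lambda2|a|^2$ is convex in $(x,a)$.
3. $g$ is convex and has a Lipschitz gradient.

Let $\mathcal V_C$ consist of the measurable $\psi:[0,T]\times\mathbb R^d\to\mathbb R^p$ that are $C$-Lipschitz in $x$ and satisfy $|\psi(t,0)|\le C$, and let $\mathcal V=\bigcup_C\mathcal V_C$. For $\psi\in\mathcal V$, write $X^{\theta,\psi}$ for the closed-loop state, $Z^{\theta,\psi}_t=(X^{\theta,\psi}_t,\psi(t,X^{\theta,\psi}_t))$ for the state-control vector, and $J(\psi;\theta)$ for the cost. The *performance gap* is
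$$\Delta(\psi;\theta)=J(\psi;\theta)-V^\star(\theta)\in[0,\infty].$$
With the closed-loop state started from $x$ at time $t$, set
$$y^{\theta,\psi}(t,x)=\mathbb E\Big[e^{(T-t)A^\top}\nabla g(X_T)+\int_t^Te^{(s-t)A^\top}\partial_xf_0(s,Z_s)\,ds\Big].\tag{1.1}$$

We use the following result from [7, Theorems 2.5 and 2.6, Lemma 2.8]; see also [15, Proposition 1.1]. Formula (1.1) is the integrated form of the adjoint equation in [7].

**Proposition 1.1.** *For each bounded set of parameters there are $C$ and feedback controls $\psi_\theta\in\mathcal V_C$ such that, for $\theta,\theta'$ in this set:*
1. *$\psi_\theta$ is optimal from every initial time and state, and $\psi_\theta(t,x)$ minimises $a\mapsto f(t,x,a)+\langle B^\top y_\theta(t,x),a\rangle$, where $y_\theta=y^{\theta,\psi_\theta}$;*
2. *$|\psi_\theta(t,x)-\psi_{\theta'}(t,x)|\le C(1+|x|)|\theta-\theta'|$ and $|f(t,x,\psi_\theta(t,x))|\le C(1+|x|^2)$.*

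### 1.2 Incomplete learning and our contributions

**Two known regimes.** The agent knows only that $\theta$ lies in a bounded set $\Theta$, and controls the system for $N$ episodes. The policy $\psi_\theta$ is *self-exploring* if the relation
$$u^\top x+v^\top\psi_\theta(t,x)=0\quad\text{for almost every }(t,x)\tag{1.2}$$
forces $(u,v)=0$. Given a quadratic performance gap, [15, Theorems 3.7 and 3.8] bound the expected regret by $\mathcal O(\sqrt N\ln N)$ in general and by $\mathcal O((\ln N)^2)$ under uniform self-exploration. Example 1.1 of [15] exhibits incomplete learning when self-exploration fails.

Is the first bound the truth whenever incomplete learning is possible? If not, can the second survive in some such models? Both answers are negative.

**Example 1.1.** Let $\kappa\ge0$, let the gain $b\in[-1,1]$ be unknown, and minimise
$$\mathbb E\Big[\int_0^1\big(\tfrac12\alpha_t^2+\kappa|\alpha_t|\big)dt+\tfrac12X_1^2\Big],\qquad dX_t=b\alpha_t\,dt+dW_t,\quad X_0=0 .$$
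A greedy agent who believes $b=0$ applies no control and learns nothing. The minimax regret has order $\sqrt N$ for $\kappa=0$. For every $\kappa>0$, its order is exactly $(\ln N)^4$ (Theorem 3.4).

**Lower bounds.**
- In every dimension and for every cost satisfying (H.1), incomplete learning on a convex parameter set forces the minimax regret to grow faster than $(\ln N)^3$ and to pass an integral test (Theorem 3.1).
- If $h$ is Lipschitz and $g$ is strongly convex, failure of self-exploration at one interior point of $\Theta$ forces regret of order at least $(\ln N)^4$ (Theorem 3.2). For these costs, self-exploration on the interior of $\Theta$ is therefore necessary for a uniform $\mathcal O((\ln N)^2)$ bound.

**Attainable rates.**
- Scalar problems with the constraint $\alpha\ge0$ realise every regular rate up to $\sqrt N$ that passes the integral test. This yields a classification of the regret orders of LC models with one unknown parameter (Theorems 3.3 and 3.5).

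### 1.3 Related works

Upper bounds for continuous-time episodic LQ and LC models appear in [1, 7, 15]. Square-root lower bounds for discrete-time LQ models appear in [4, 14, 17], and we borrow from these works the principle that information beyond that generated by the optimal policy must be paid for in regret. The contrast between logarithmic and square-root regret also arises in dynamic pricing [3]; see [10] for incomplete learning. Jia [9] finds sharp local results at the scale $\sqrt N$ for a subclass of LC models with quadratic control cost and small gain.

The closest classifications are due to Liu. In structured LQ regulation the local minimax regret is bounded, logarithmic or of square-root order [12]. For partially observed LQ models on fixed parameter balls it is bounded, logarithmic or a rational power of the horizon [13]. These results rely on the algebraic structure of LQ models, and no rate in them lies strictly between logarithmic and polynomial. Our results resolve that range for LC models. Gap theorems and continua of polynomial rates are also known in partial monitoring [2, 11].

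Averaging two-point tests over translations is the Ziv–Zakai method [5], and is used for a logarithmic regret bound in [13]. Hellinger changes of measure are used for interactive decision making in [6]. Our new step is to apply such tests to the *amount of information* that a policy generates, at a place where the optimal amount changes rapidly.

**Notation.** We write $\|\alpha\|^2=\mathbb E\int_0^T|\alpha_t|^2dt$, and $\mathrm{KL}$ for relative entropy. The constants $c,C>0$ may change from line to line and depend only on the model and the parameter set. We write $a_N\asymp b_N$ if $cb_N\le a_N\le Cb_N$ for all large $N$. Series in $N$ start at a sufficiently large index.

## 2 A minimax framework for episodic RL problems

Episodes start at $x_0$ and are driven by independent Brownian motions. The agent observes the state paths $X^1,X^2,\dots$

**Definition 2.1.** A *learning algorithm* is a sequence $\boldsymbol\Psi=(\Psi_m)_{m\ge1}$ of random feedback controls with $\Psi_m\in\mathcal V_{C_m}$ for some constants $C_m$. The value $\Psi_m(t,x)$ is a measurable function of $(t,x)$, of $X^1,\dots,X^{m-1}$ and of an independent random seed. The *minimax regret* is
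$$R_N=\inf_{\boldsymbol\Psi}\ \sup_{\theta\in\Theta}\ \sum_{m=1}^N\mathbb E_\theta\big[\Delta(\Psi_m;\theta)\big].$$

The sum is the expected regret of [15] when the parameter equals $\theta$. Algorithms may depend on $N$ and $\Theta$.

The next definition isolates the mechanism of [15, Example 1.1].

**Definition 2.2.** The pair $(\theta_0,\theta_1)$ is *confounded* if
$$(\theta_1-\theta_0)\begin{pmatrix}x\\ \psi_{\theta_0}(t,x)\end{pmatrix}=0\ \text{ for almost every }(t,x),\qquad\text{and}\qquad\Delta(\psi_{\theta_0};\theta_1)>0 .$$

Thus $\psi_{\theta_0}$ generates the same observations in both models, but is suboptimal for $\theta_1$.

## 3 Main results

### 3.1 Lower bounds in arbitrary dimension

**Theorem 3.1.** *Suppose that $\Theta$ contains a confounded pair and the segment joining it. Then*
$$\lim_{N\to\infty}\frac{R_N}{(\ln N)^3}=\infty\qquad\text{and}\qquad\sum_N\frac1N\sqrt{\frac{\ln N}{R_N}}<\infty.\tag{3.1}$$

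**Theorem 3.2.** *Suppose that $h$ is real-valued and Lipschitz and that $g$ is strongly convex. Let (1.2) hold at $\theta_0$ for some $(u,v)\ne0$. If $\Theta$ contains $\{\theta_0+bz(u^\top,v^\top):b\in[0,1]\}$ for some nonzero $z\in\mathbb R^d$, then $R_N\ge c(\ln N)^4$ for all large $N$. In particular, this holds if $\theta_0$ is an interior point of $\Theta$.*

### 3.2 Learning algorithm and attainable regret rates

Now let $\Theta$ be a segment,
$$\Theta=\{\theta_b=\theta_0+b\eta:\ b\in I\},\qquad I\subset\mathbb R\text{ a compact interval},\tag{3.2}$$
and write $\psi_b=\psi_{\theta_b}$ and $\Delta_b(\psi)=\Delta(\psi;\theta_b)$. Define
$$\sigma(b)=\|\eta Z^{\theta_b,\psi_b}\|.$$
Then $\sigma(b)^2$ is the Fisher information about $b$ in one optimally controlled episode.

All our upper bounds are attained by the following variant of the phased algorithm of [15], in which exploration comes first. Here $Z^m$ is the state-control vector in episode $m$, and $S_n=\sum_{m\le n}\int_0^T|\eta Z^m_t|^2dt$.

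> **Algorithm 1.** Input: $n_0\in\mathbb N$ and $b^e\in I$ with $\sigma(b^e)>0$.
> 1. Execute $\psi_{b^e}$ in episodes $1,\dots,n_0$.
> 2. For $n\ge n_0$, execute $\psi_{\hat b_n}$ in episode $n+1$, where $\hat b_n$ is the projection onto $I$ of
> $$S_n^{-1}\sum_{m\le n}\int_0^T(\eta Z_t^m)^\top(dX^m_t-\theta_0Z^m_t\,dt).$$
> If $S_n=0$, set $\hat b_n=b^e$.

**Theorem 3.3.** *Let $(q_j)_{j\ge0}$ be positive numbers with $q_j\le q_{j+1}\le\sqrt2\,q_j$ and $\sum_jq_j^{-1/2}<\infty$. There is a nondecreasing $k:[0,1]\to[0,1]$ such that the problem*
$$\min_{\alpha\ge0}\ \mathbb E\Big[\int_0^1\big(\tfrac12\alpha_t^2+k(t)\alpha_t\big)dt-X_1\Big],\qquad dX_t=b\alpha_t\,dt+dW_t,\quad X_0=0,$$
*with unknown $b\in[0,1]$, has a confounded pair and satisfies*
$$R_N\asymp\max_{0\le j\le\log_2N}q_j\ln(eN2^{-j}).$$

**Theorem 3.4.** *In Example 1.1, $R_N\asymp(\ln N)^4$ if $\kappa>0$, and $R_N\asymp\sqrt N$ if $\kappa=0$.*

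An *L-function*, or logarithmico-exponential function, is a real function on a half-line built from the variable and constants by finitely many arithmetic operations, exponentials and logarithms.

**Theorem 3.5.** *If $\Theta$ is a segment, exactly one of the following holds.*
1. *One feedback control is optimal for all $\theta\in\Theta$, and $R_N=0$.*
2. *$\Theta$ contains a confounded pair, $R_N=\mathcal O(\sqrt N)$, and (3.1) holds.*
3. *There is neither a common optimal control nor a confounded pair, and $R_N\asymp\ln N$.*

*Moreover, let $\varphi$ be a positive L-function. There is a model satisfying (H.1), with $\Theta$ a segment and $R_N\asymp\varphi(N)$, if and only if either $\varphi(N)\asymp\ln N$ or*
$$\varphi(N)=\mathcal O(\sqrt N)\qquad\text{and}\qquad\sum_N\frac1N\sqrt{\frac{\ln N}{\varphi(N)}}<\infty.\tag{3.3}$$

*Remark 3.1.* The order $(\ln N)^3(\ln\ln N)^\gamma$ occurs if and only if $\gamma>2$. The orders $\exp(\sqrt{\ln N})$ and $N^\gamma$, for every real $\gamma\in(0,1/2]$, occur. The orders $(\ln N)^2$ and $(\ln N)^3$ do not.

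Theorems 3.1 and 3.2 allow any number of unknown parameters. The classification concerns one unknown parameter, with $d$ and $p$ arbitrary. We claim no gap for higher-dimensional parameter sets without a confounded pair.

**Sketched proof of Theorem 3.1.** Along the segment from $\theta_0$ to $\theta_1$, the function $\sigma$ rises from zero to a positive value. It doubles about $\ln N$ times between the levels $N^{-1/8}$ and $N^{-1/16}$, so one doubling takes place on an interval of length $w\le C/\ln N$.

By strong convexity, a nearly optimal policy generates nearly the optimal amount of information. The agent must therefore, in effect, estimate $\sigma(b)$. After $m$ episodes the error in $b$ is about $(m\sigma^2)^{-1/2}$, while $\sigma$ has slope about $\sigma/w$. Episode $m$ thus costs about $1/(mw^2)$, and the total is at least of order $w^{-2}\ln N$. The integral test expresses that all the doublings must fit into a segment of finite length.

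## 4 Performance gap and information

We use three standard inequalities for probability measures $P,P'$, a bounded function $F$ and an event $E$:
$$\big|\|F\|_{L^2(P)}-\|F\|_{L^2(P')}\big|\le\sup|F|\,\sqrt{\mathrm{KL}(P\|P')},\tag{4.1}$$
$$\int dP\wedge dP'\ge\tfrac12e^{-\mathrm{KL}(P\|P')},\tag{4.2}$$
$$P'(E)\ln\frac1{P(E)}\le\mathrm{KL}(P'\|P)+\ln2.\tag{4.3}$$
The first follows from the triangle inequality and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$. For this bound and (4.2), see [16, Section 2.4]. The third follows from the data-processing inequality applied to $\mathbf 1_E$.

All closed-loop drifts have linear growth. By Girsanov's theorem, their path laws are equivalent to the law of $x_0+W$. The relative entropy of two such laws is half the expected integral of the squared difference of their drifts. The same holds up to a stopping time.

**Lemma 4.1.** *Let $\theta,\theta'$ lie in a bounded set, and let $Z^\star=(X^\star,\alpha^\star)=Z^{\theta,\psi_\theta}$.*
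1. *For every $\psi\in\mathcal V$,*
$$\|Z^{\theta,\psi}-Z^\star\|^2+\|(\psi-\psi_\theta)(\cdot,X^{\theta,\psi})\|^2\le C\Delta(\psi;\theta).$$
2. *With $(X,\alpha)=Z^{\theta,\psi_{\theta'}}$,*
$$\Delta(\psi_{\theta'};\theta)\le C|\theta-\theta'|^2\,\mathbb E\int_0^T(1+|X_t|^2)\mathbf 1_{\{\alpha_t\ne\alpha^\star_t\}}dt\le C|\theta-\theta'|^2.$$

*Proof.* The state is an affine function of the control process, so $J(\cdot;\theta)$ is $\lambda$-strongly convex. For $(X,\alpha)=Z^{\theta,\psi}$ this gives $\frac\lambda2\|\alpha-\alpha^\star\|^2\le\Delta(\psi;\theta)$. Item 1 follows because $\|X-X^\star\|\le C\|\alpha-\alpha^\star\|$ and
$$|(\psi-\psi_\theta)(t,X_t)|\le|\alpha_t-\alpha_t^\star|+C|X_t-X^\star_t|.$$

For item 2, write $\theta'=(A',B')$ and $J=J_0+\mathbb E\int_0^T h\,dt$. Proposition 1.1(2) gives $J(\alpha;\theta)<\infty$. By variation of constants and the Markov property, the gradient of $J_0(\cdot;\theta)$ at $\alpha$ is
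$$B^\top y^{\theta,\psi_{\theta'}}(t,X_t)+\partial_af_0(t,X_t,\alpha_t).$$
By Proposition 1.1(1), $-B'^\top y_{\theta'}(t,X_t)-\partial_af_0(t,X_t,\alpha_t)\in\partial h(\alpha_t)$. Hence
$$\zeta_t=B^\top y^{\theta,\psi_{\theta'}}(t,X_t)-B'^\top y^{\theta',\psi_{\theta'}}(t,X_t)$$
is a subgradient of $J(\cdot;\theta)$ at $\alpha$. Both terms use the same Lipschitz feedback, so (1.1) and Gronwall's inequality give $|\zeta_t|\le C|\theta-\theta'|(1+|X_t|)$. By strong convexity,
$$\Delta(\psi_{\theta'};\theta)\le\mathbb E\int_0^T\Big(\langle\zeta_t,\alpha_t-\alpha_t^\star\rangle-\frac\lambda2|\alpha_t-\alpha_t^\star|^2\Big)dt\le\frac1{2\lambda}\mathbb E\int_0^T|\zeta_t|^2\mathbf 1_{\{\alpha_t\ne\alpha_t^\star\}}dt.\qquad\square$$

From now on we work on a segment (3.2). This suffices for the lower bounds, because $R_N$ is monotone in $\Theta$. An algorithm's policies need not share a Lipschitz constant, so we compare them through truncated information. For $M\in[1,\infty]$, put
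$$s_b^M(\psi)=\Big(\mathbb E\Big[M\wedge\int_0^T|\eta Z_t^{\theta_b,\psi}|^2dt\Big]\Big)^{1/2},\qquad\sigma_M(b)=s_b^M(\psi_b),$$
so that $\sigma_\infty=\sigma$.

**Lemma 4.2.** *The following hold for $b,b'\in I$ and $\psi\in\mathcal V$, with constants independent of $M$ and $\psi$.*
1. *$|s_b^M(\psi)-\sigma_M(b)|^2\le C\Delta_b(\psi)$.*
2. *If $M<\infty$, then $|s_b^M(\psi)-s_{b'}^M(\psi)|\le\sqrt M\,|b-b'|\,s_b^M(\psi)$.*
3. *$\sigma_M$ is $C$-Lipschitz, and $0\le\sigma-\sigma_M\le Ce^{-M/C}$.*
4. *$\sigma(b')=0$ if and only if $\eta\binom{x}{\psi_{b'}(t,x)}=0$ almost everywhere. In that case $\Delta_b(\psi_{b'})\le C\sigma(b)$.*

*Proof.* The map $Z\mapsto\sqrt M\wedge|\eta Z|_{L^2(0,T)}$ is Lipschitz, uniformly in $M$. Thus item 1 follows from Lemma 4.1(1). Likewise, the Lipschitz bound in item 3 follows from Proposition 1.1(2) and Gronwall's inequality. The tail bound in item 3 follows from $\sup_t|Z_t^{\theta_b,\psi_b}|\le C(1+\sup_t|W_t|)$.

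For item 2, stop the path when $\int_0^t|\eta Z_s|^2ds$ reaches $M$. The laws of the stopped path under $b$ and $b'$ have relative entropy $\frac12(b-b')^2s_b^M(\psi)^2$. Apply (4.1) to $\sqrt M\wedge|\eta Z|_{L^2(0,T)}$, which is a function of the stopped path.

The equivalence in item 4 holds because the law of $X_t$ is equivalent to Lebesgue measure for $t>0$. Suppose $\sigma(b')=0$, and let $Z^\star=(X^\star,\alpha^\star)$ be optimal for $\theta_b$. The policy $\psi_{b'}$ generates the same state in all models of the segment, so
$$J(\psi_{b'};\theta_b)=V^\star(\theta_{b'})\le J(\alpha^\star;\theta_{b'}).$$
The difference $D$ of the states driven by $\alpha^\star$ under $\theta_b$ and $\theta_{b'}=(A_{b'},B_{b'})$ solves $\dot D=A_{b'}D+(b-b')\eta Z^\star$, with $D_0=0$. Hence $\mathbb E\sup_t|D_t|^2\le C\sigma(b)^2$. The two costs of $\alpha^\star$ have the same $h$-term, and $\partial_xf_0$ and $\nabla g$ grow at most linearly. Therefore $J(\alpha^\star;\theta_{b'})\le V^\star(\theta_b)+C\sigma(b)$. $\square$

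Let $M<\infty$ and $0<\delta\le M^{-1/2}$. Pass from $\sigma_M(b+\delta)$ to $\sigma_M(b)$ through $s^M_{b+\delta}(\psi)$ and $s^M_b(\psi)$. Items 1 and 2, together with $s_b^M(\psi)\le\sigma(b)+C\sqrt{\Delta_b(\psi)}$, give
$$\sigma_M(b+\delta)-\sigma_M(b)-\sqrt M\,\delta\,\sigma(b)\le C\sqrt{\Delta_b(\psi)+\Delta_{b+\delta}(\psi)}\qquad\text{for all }\psi\in\mathcal V.\tag{4.4}$$

## 5 Proofs of Theorems 3.1 and 3.2

### 5.1 The cost of doubling the information

**Lemma 5.1.** *Let $\sigma\le\bar\sigma$ on $[b_*,b_*+w]\subset I$, and let $0<\delta_0\le w$ and $H>0$. Suppose that for each $\delta\in(0,\delta_0]$ there is an integrable function $D_\delta$ on $[b_*,b_*+w-\delta]$ with*
$$D_\delta(b)\le\sqrt{\Delta_b(\psi)+\Delta_{b+\delta}(\psi)}\quad\text{for all }\psi\in\mathcal V,\qquad\int D_\delta(b)\,db\ge w\delta\sqrt H .$$
*Then*
$$R_N\ge c\sum_{m=1}^N\frac H{m\bar\sigma^2+R_N+\delta_0^{-2}}.$$

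*Proof.* Take an algorithm with worst-case regret $R<\infty$. Let $\mathbb P_b^m$ be the law, under $\theta_b$, of the seed and the observations before episode $m$. By the chain rule and Lemma 4.2(1),
$$\mathrm{KL}(\mathbb P^m_b\|\mathbb P^m_{b+\delta})=\frac{\delta^2}2\sum_{n<m}\mathbb E_b\big[s^\infty_b(\Psi_n)^2\big]\le\delta^2(m\bar\sigma^2+CR).$$
This is at most one for $\delta=\delta_m:=(m\bar\sigma^2+CR+\delta_0^{-2})^{-1/2}\le\delta_0$. The policy $\Psi_m$ is the same function of the history in both models, so (4.2) gives
$$\mathbb E_b[\Delta_b(\Psi_m)]+\mathbb E_{b+\delta_m}[\Delta_{b+\delta_m}(\Psi_m)]\ge\frac{(D_{\delta_m}(b)^+)^2}{2e}.$$
By the Cauchy–Schwarz inequality, $\int(D_{\delta_m}^+)^2db\ge wH\delta_m^2$. Integrating over $b$ and summing over $m$ yields $2wR\ge(2e)^{-1}wH\sum_m\delta_m^2$. Now let $R\downarrow R_N$. $\square$

In the rest of this subsection, $I=[0,1]$, $\sigma(0)=0$ and $\sigma\not\equiv0$. For $0<\varepsilon\le\max\sigma$, let $\tau(\varepsilon)=\min\{b:\sigma(b)=\varepsilon\}$. The function $\tau$ is strictly increasing, although $\sigma$ need not be monotone.

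**Lemma 5.2.** *There is $c_0>0$ with the following property. If $N\ge3$, $1/N\le\varepsilon\le\frac12\max\sigma$ and $w:=\tau(2\varepsilon)-\tau(\varepsilon)\le c_0/\sqrt{\ln N}$, then*
$$R_N\ge\frac c{w^2}\sum_{m=1}^N\frac{\varepsilon^2}{m\varepsilon^2+R_N+\varepsilon^{-2}}.\tag{5.1}$$

*Proof.* By Lemma 4.2(3), we can choose $M=C\ln N\ge1$ so that $\sigma-\sigma_M\le\varepsilon/4$. Choose $c_0$ so that $w\sqrt M\le1/8$. Let $L$ be the Lipschitz constant of $\sigma$, so that $w\ge\varepsilon/L$. Put $b_*=\tau(\varepsilon)$ and $\delta_0=\varepsilon/(8L)$. Note that $\sigma\le2\varepsilon$ on $[b_*,b_*+w]$.

For $\delta\le\delta_0$ we have $\sigma_M\le9\varepsilon/8$ on $[b_*,b_*+\delta]$, and $\sigma_M\ge13\varepsilon/8$ on $[b_*+w-\delta,b_*+w]$. The integral of the left side of (4.4) over $[b_*,b_*+w-\delta]$ is therefore at least
$$\int_{b_*+w-\delta}^{b_*+w}\sigma_M\,db-\int_{b_*}^{b_*+\delta}\sigma_M\,db-2\sqrt M\,\delta\varepsilon w\ \ge\ \frac{\delta\varepsilon}2-\frac{\delta\varepsilon}4 .$$
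Apply Lemma 5.1 with $\bar\sigma=2\varepsilon$ and $H=c\varepsilon^2/w^2$. $\square$

**Proposition 5.3.** *Let $\ell_N=\tau(N^{-1/16})-\tau(N^{-1/8})$. Then $R_N\ge c(\ln N)^3/\ell_N^2$ for all large $N$.*

*Proof.* Consider the levels $2^iN^{-1/8}$ for $0\le i\le\lfloor(\log_2N)/16\rfloor$. By the pigeonhole principle, one of them, say $\varepsilon$, satisfies
$$w=\tau(2\varepsilon)-\tau(\varepsilon)\le C\ell_N/\ln N.$$
Since $\ell_N\le1$, Lemma 5.2 applies for large $N$.

Suppose $R_N\le\sqrt N$. For $m\ge N^{3/4}$ we have $m\varepsilon^2\ge\sqrt N\ge\max(R_N,\varepsilon^{-2})$. Thus (5.1) gives $R_N\ge cw^{-2}\ln N$. If $R_N>\sqrt N$, the same bound holds because $w^{-2}\le L^2\varepsilon^{-2}\le L^2N^{1/4}$. $\square$

### 5.2 Completion of the lower bounds

*Proof of Theorem 3.1.* Let $(\theta_0,\theta_1)$ be confounded, and take $\eta=\theta_1-\theta_0$ and $I=[0,1]$. Lemma 4.2(4) gives $\sigma(0)=0$ and $\sigma(1)>0$. By Proposition 5.3,
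$$\frac1N\sqrt{\frac{\ln N}{R_N}}\le\frac{C\ell_N}{N\ln N}.$$
For large $j$, let $t_j=\tau(\exp(-2^j))$. This is a decreasing sequence in $[0,1]$. If $2^j\le\ln N<2^{j+1}$, then $\ell_N\le t_{j-4}-t_{j-2}$. The sum of $1/(N\ln N)$ over these $N$ is bounded uniformly in $j$. Hence the series in (3.1) is at most $C\sum_j(t_{j-4}-t_{j-2})<\infty$. Also $\ell_N\to0$, which gives the limit in (3.1). $\square$

*Proof of Theorem 3.2.* Relation (1.2) forces $v\ne0$. Take $\eta=z(u^\top,v^\top)$ and $I=[0,1]$, so that $\sigma(0)=0$. It suffices to prove
$$\sigma(b)\ge e^{-C/b^2}\qquad\text{for small }b>0.\tag{5.2}$$
Indeed, (5.2) gives $\ell_N\le\tau(N^{-1/16})\le C/\sqrt{\ln N}$, and Proposition 5.3 then gives the theorem.

Write $y_b=y_{\theta_b}$ and $B_b=B_0+bzv^\top$. By Proposition 1.1(1),
$$|B_b^\top y_b(t,x)+\partial_af_0(t,x,\psi_b(t,x))|\le\operatorname{Lip}(h).$$
By (1.1), $|y_b(t,x)-\nabla g(x)|\le C\sqrt{T-t}\,(1+|x|)$. Comparing these bounds at $b$ and at $0$ gives
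$$b\,|v|\,|z^\top\nabla g(x)|\le C\Big(1+|(\psi_b-\psi_0)(t,x)|+\sqrt{T-t}\,(1+|x|)\Big).\tag{5.3}$$

Let $O_b$ be the closed ball of radius $\sqrt{2dT}$ about $x_b=Kz/b$. By strong convexity of $g$, the left side of (5.3) is at least $cK-Cb$ on $O_b$. Fix $K$ large. Then for all small $b$, (5.3) implies
$$|\psi_b-\psi_0|\ge1\quad\text{on }[T-b^4,T]\times O_b.$$

Let $X=X^{\theta_b,\psi_0}=X^{\theta_0,\psi_0}$ and $t\in[T/2,T]$. Compare the law $P$ of $(X_s)_{s\le t}$ with the law $P'$ of $(x_0+W_s+\frac st(x_b-x_0))_{s\le t}$. Linear growth of the drift gives $\mathrm{KL}(P'\|P)\le C/b^2$. Under $P'$, the endpoint lies in $O_b$ with probability at least $1/2$. Thus (4.3) gives $\mathbb P(X_t\in O_b)\ge e^{-C/b^2}$. By Lemmas 4.1(1) and 4.2(4),
$$b^4e^{-C/b^2}\le\|(\psi_0-\psi_b)(\cdot,X)\|^2\le C\Delta_b(\psi_0)\le C\sigma(b),$$
which proves (5.2). $\square$

## 6 Proofs of Theorems 3.3, 3.4 and 3.5

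### 6.1 Regret of Algorithm 1

To match the lower bounds, we need an upper bound that loses no logarithmic factor.

**Proposition 6.1.** *Suppose $\sigma\not\equiv0$, and fix $b^e$ with $\sigma(b^e)>0$. There is $C_0$, and for each $K\ge0$ there is $C_K$, such that the following holds. Let $N\ge3$, $r\ge\ln N$ and $b\in I$. Suppose that $H,\iota\ge0$ satisfy, for all $b'\in I$,*
$$\Delta_b(\psi_{b'})\le H|b-b'|^2e^{K\sqrt r|b-b'|},\qquad\sigma_1(b')^2+\frac rN\ge\iota\,e^{-K\sqrt r|b-b'|}.\tag{6.1}$$
*Then Algorithm 1 with $n_0=\lceil C_0r\rceil$ satisfies*
$$\sum_{m=1}^N\mathbb E_b[\Delta_b(\Psi_m)]\le C_K\Big(r+\sum_{n=0}^{N-1}\frac H{r+n\iota}\Big).$$

The algorithm does not use $H$ or $\iota$, so these may depend on $b$.

*Proof.* Let $Y_m=1\wedge\int_0^T|\eta Z^m_t|^2dt$, and let $\mu_m$ be its conditional mean given the earlier episodes. If $\Psi_m=\psi_{b'}$, Lemma 4.2(2) gives $\mu_m\ge\gamma\sigma_1(b')^2$, where $\gamma=(1+|I|)^{-2}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_m(\mu_m/2-Y_m)$ is a supermartingale. Hence, for any fixed block of episodes and any $u>0$,
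$$\mathbb P\Big(\sum\mu_m\ge u,\ \sum Y_m\le u/4\Big)\le e^{-u/4}.\tag{6.2}$$

Take $C_0=4/(\gamma\sigma_1(b^e)^2)$. Then $\mathbb P(S_{n_0}\le r)\le e^{-r}\le1/N$. The gaps $\Delta_b(\psi_{b'})$ are bounded by Lemma 4.1(2). Thus this event and the first $n_0$ episodes together contribute at most $Cr$.

Concatenate the episodes and apply the Dambis–Dubins–Schwarz theorem to $\int(\eta Z)^\top dW$. On an extension of the probability space there is a Brownian motion $\beta$ such that, whenever $S_n>0$,
$$|\hat b_n-b|\le\frac{|\beta_{S_n}|}{S_n}\le U(S_n),\qquad U(s):=\sup_{u\ge s}\frac{|\beta_u|}u .$$
By time inversion, $\sqrt s\,U(s)$ has the law of $\sup_{u\le1}|\beta_u|$. In particular, $\mathbb E[U(s)^4]\le Cs^{-2}$.

For $j\ge1$, set
$$E_j=\{S_{n_0}>r,\ j-1\le\sqrt r\,U(r)<j\},\qquad\iota_j=\iota e^{-Kj}.$$
Then $\mathbb P(E_j)\le2e^{-(j-1)^2/2}$. On $E_j$ we have $|\hat b_m-b|\le j/\sqrt r$ for all $m\ge n_0$.

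Fix $0\le n<N$. We claim that $S_{n_0+n}\ge c(r+n\iota_j)$ on $E_j$, except on an event of probability at most $e^{-\gamma n\iota_j/8}$. This is immediate if $n\iota_j\le2r$. Otherwise $r/N\le\iota_j/2$, so (6.1) gives $\mu_m\ge\gamma\iota_j/2$ on $E_j$ for every $m>n_0$. The claim then follows from (6.2).

Since $r\ge1$, the claim implies
$$\mathbb E\big[|\hat b_{n_0+n}-b|^4\mathbf 1_{E_j}\big]\le\frac C{(r+n\iota_j)^2}+\frac{j^4}{r^2}e^{-\gamma n\iota_j/8}\le\frac{Cj^4e^{2Kj}}{(r+n\iota)^2}.$$
By (6.1) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\Delta_b(\psi_{\hat b_{n_0+n}})\mathbf 1_{\{S_{n_0}>r\}}\big]\le\frac{CH}{r+n\iota}\sum_{j\ge1}j^2e^{2Kj-(j-1)^2/4}.$$
Summing over $n$ completes the proof. $\square$

By Lemma 4.1(2), condition (6.1) always holds with $K=0$, $H=C$ and $\iota=0$. Taking $r=\sqrt N$ gives
$$R_N\le C\sqrt N\quad\text{on every segment}.\tag{6.3}$$
This includes the case $\sigma\equiv0$, where Lemma 4.2(4) gives $R_N=0$.

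### 6.2 Models with prescribed regret

*Proof of Theorem 3.3.* **Construction.** Rescale $(q_j)$ so that the numbers $w_j=q_j^{-1/2}$ sum to one. Put
$$b_j=\sum_{i\ge j}w_i,\qquad I_j=(b_{j+1},b_j],\qquad H_j=2^{-j}(q_j/q_0)^2.$$
The intervals $I_j$ partition $(0,1]$, and $H_0=1$. The assumptions on $(q_j)$ give
$$\frac{H_{j+1}}{H_j}\in[\tfrac12,1],\qquad\frac{H_{j+1}w_{j+1}}{H_jw_j}\in[\tfrac12,2^{-1/4}],\qquad\frac{H_{j+1}w_{j+1}^2}{H_jw_j^2}\in[\tfrac12,2^{-1/2}].\tag{6.4}$$
Define $k(t)=\inf\{b_{j+1}:H_j\ge t\}$. For $b\in I_j$ we have $\{t:k(t)<b\}=[0,H_j]$.

The model satisfies (H.1), with $h$ the convex indicator of $[0,\infty)$. The cost equals $\mathbb E\int_0^1(\frac12\alpha_t^2+(k(t)-b)\alpha_t)dt$, so $\psi_b(t,x)=(b-k(t))^+$. In particular $\psi_0=0$, and $(\theta_0,\theta_1)$ is confounded.

Let $G(b)=\frac12\int_0^1((b-k(t))^+)^2dt$. Direct calculation gives
$$\sigma^2=\sigma_1^2=2G,\qquad\Delta_b(\psi_{b'})=G(b)-G(b')-G'(b')(b-b').$$
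Moreover $G(0)=G'(0)=0$, and $G''=H_j$ in the interior of $I_j$. Integrating twice and using (6.4), we obtain
$$cH_jw_j\le G'\le CH_jw_j,\qquad cH_jw_j^2\le G\le CH_jw_j^2\qquad\text{on }I_j.\tag{6.5}$$
The upper bounds are geometric sums, and the lower bounds come from the integrals over $I_{j+1}$.

**Lower bound.** By (6.5), on $I_j$ we have $\sigma\le C\sqrt{H_j}\,w_j$ and $\sigma'=G'/\sigma\ge c\sqrt{H_j}$. Since $w_j\to0$, there is $j_0$ such that, for $j\ge j_0$ and $b,b+\delta\in\overline{I_j}$, the left side of (4.4) with $M=1$ is at least $c\delta\sqrt{H_j}$.

Apply Lemma 5.1 on $\overline{I_j}$ with $\delta_0=w_j/2$. Writing $\rho=R_N/q_j$, we find
$$\rho\ge c\sum_{m=1}^N\frac1{m+2^j(1+\rho)}\ge c\ln\Big(1+\frac{N2^{-j}}{2(1+\rho)}\Big).$$
Thus $N2^{-j}\le2(1+\rho)(e^{\rho/c}-1)$. If $2^j\le N$, this shows first that $\rho$ is bounded away from zero, and then that $\ln(eN2^{-j})\le C\rho$. The terms with $j<j_0$ in the asserted maximum are, for large $N$, at most a constant times the term with $j=j_0$. This proves the lower bound.

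**Upper bound.** Let $n=\lfloor\log_2N\rfloor$ and $r=q_n$. The $w_j$ are nonincreasing with sum one, so $r\ge(n+1)^2\ge\ln N$. Set $j(b)=\min(i,n)$ for $b\in I_i$, and $j(0)=n$. Each $I_i$ with $i\le n$ has length at least $r^{-1/2}$, so
$$|j(b)-j(b')|\le1+\sqrt r\,|b-b'|.$$
We have $G''\le H_{j(\cdot)}$ almost everywhere. By (6.5) and $r/N\ge cH_nw_n^2$, we also have $\sigma_1(b')^2+r/N\ge cH_{j(b')}w_{j(b')}^2$.

With (6.4), these facts give (6.1) with $K=1$, $H=H_j$ and $\iota=cH_jw_j^2$, where $j=j(b)$. Since $r\ge q_j$, Proposition 6.1 bounds the regret at $b$ by
$$C\Big(q_n+q_j\sum_{m=0}^{N-1}\frac1{2^j+m}\Big)\le C\max_{0\le i\le n}q_i\ln(eN2^{-i}).\qquad\square$$

### 6.3 Sparse linear-quadratic control

*Proof of Theorem 3.4.* Here $\theta_b=(0,b)$ and $I=[-1,1]$. Proposition 1.1(1) gives $|\psi_b|=(|by_b|-\kappa)^+$. We first show that
$$\frac{|x|}{1+b^2}\le|y_b(t,x)|\le|x|.\tag{6.6}$$

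Fix $t$, and let $v(x)$ be the optimal cost from $(t,x)$. The function $v$ is even. The function $v(x)-x^2/2$ is an infimum of affine functions, so it is concave. The homogeneous quadratic part of the cost, as a function of $(x,\alpha)$, satisfies
$$\frac12\mathbb E\Big[\Big(x+b\int_t^1\alpha_s\,ds\Big)^2+\int_t^1\alpha_s^2\,ds\Big]\ge\frac{x^2}{2(1+b^2)}$$
by the Cauchy–Schwarz inequality. Hence the cost minus $x^2/(2(1+b^2))$ is jointly convex, and $v(x)-x^2/(2(1+b^2))$ is convex.

It follows that $v$ is differentiable and that $v'$ obeys the bounds in (6.6). Finally $v'(x)=y_b(t,x)$, because the cost of the control that is optimal from $x$, viewed as a function of the initial state, touches $v$ from above at $x$.

Now let $\kappa>0$, and put $\Gamma(u)=\exp(-\kappa^2/(2u^2))$. The lower bound is Theorem 3.2 at $\theta_0=(0,0)$, where $\psi_0=0$. For the upper bound we verify (6.1).

**Information.** Let $u=|b'|>0$. By Lemma 4.2(2),
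$$4\sigma_1(b')^2\ge s_0^1(\psi_{b'})^2\ge\int_0^1\mathbb E\big[1\wedge\psi_{b'}(t,W_t)^2\big]dt.$$
Consider the rectangle where $1-u^2/2\le t\le1$ and $u\le x-\kappa(1+u^2)/u\le2u$. It has area $u^3/2$. On it, (6.6) gives $|\psi_{b'}|\ge u^2/2$, and the density of $W_t$ at $x$ is at least $c\Gamma(u)$. Therefore
$$\sigma_1(b')^2\ge c|b'|^7\,\Gamma(|b'|).\tag{6.7}$$

**Performance gap.** Now let $u=\max(|b|,|b'|)>0$, and use the notation of Lemma 4.1(2). By (6.6), both feedback controls vanish when $|x|\le\kappa/u$. With $\chi(x)=(1+x^2)\mathbf 1_{\{|x|>\kappa/u\}}$, it follows that
$$(1+X_t^2)\mathbf 1_{\{\alpha_t\ne\alpha_t^\star\}}\le\chi(X_t)+\chi(X_t^\star).$$

Both drifts are bounded by $u^2|x|$. Let $d\xi_t=u^2\xi_t\,dt+dW_t$ with $\xi_0=0$. The one-dimensional comparison theorem, applied to the squared processes, shows that $|X_t|$ and $|X^\star_t|$ are stochastically dominated by $|\xi_t|$. The variable $\xi_t$ is centred Gaussian with variance at most $te^{2u^2}$. Also, since $1/t\ge2-t$,
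$$\int_0^1t^{-1/2}e^{-x^2/(2t)}dt\le C(1+x^2)^{-1}e^{-x^2/2}.$$
Lemma 4.1(2) therefore yields
$$\Delta_b(\psi_{b'})\le C|b-b'|^2\int_{\kappa e^{-u^2}/u}^\infty e^{-x^2/2}dx\le C|b-b'|^2\,u\,\Gamma(u).\tag{6.8}$$

**Conclusion.** For large $N$, put $r=(\ln N)^3$ and $u_N=\kappa/\sqrt{2\ln N}$, so that $\Gamma(u_N)=1/N$. The functions $u\Gamma(u)$ and $u^7\Gamma(u)$ are increasing. On $[u_N,1]$ their logarithmic derivatives are at most $7/u_N+\kappa^2/u_N^3\le K\sqrt r$, with $K$ depending only on $\kappa$. Moreover $r/N\ge u_N^7\Gamma(u_N)$.

Let $\bar b=\max(|b|,u_N)$. Then (6.7) and (6.8) give (6.1) with $H=C\bar b\,\Gamma(\bar b)$ and $\iota=c\,\bar b^7\Gamma(\bar b)$. Since $H/\iota\le Cu_N^{-6}\le C(\ln N)^3$, Proposition 6.1 bounds the regret at every $b$ by
$$C\Big(r+\frac Hr+\frac H\iota\ln N\Big)\le C(\ln N)^4 .$$

If $\kappa=0$, then (6.6) and Lemma 4.2(2) give $\sigma(b)\ge cb$ on $[0,1]$. Apply Lemma 5.2 with $\varepsilon=N^{-1/4}$, for which $w\le C\varepsilon$. It gives $R_N\ge cN/(\sqrt N+R_N)$, so $R_N\ge c\sqrt N$. The upper bound is (6.3). $\square$

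### 6.4 The classification

*Proof of Theorem 3.5.* A common optimal control gives $R_N=0$. If there is a confounded pair, apply Theorem 3.1 and (6.3).

Suppose there is neither. By Lemma 4.2(4), a zero of $\sigma$ would give one or the other. Hence $\sigma>0$ on $I$, and $\iota:=\min_I\sigma_1^2>0$ by continuity. Proposition 6.1 with $r=\ln N$, $K=0$ and $H=C$ gives $R_N\le C\ln N$. The matching lower bound is Lemma A.1.

The trichotomy proves that the conditions on $\varphi$ are necessary. For sufficiency, the order $\ln N$ is realised by the problem in Theorem 3.3 with $k\equiv0$ and $b\in[1,2]$, which falls under case 3. Every $\varphi$ satisfying (3.3) is realised by Theorem 3.3 and Lemma A.2. $\square$

## Appendix A. Two auxiliary lemmas

**Lemma A.1.** *If $\Theta$ is a segment with no common optimal feedback control, then $R_N\ge c\ln N$ for large $N$.*

*Proof.* Take $I=[0,1]$, and let $P_b$ be the law of $X^{\theta_b,\psi_b}$. For a path $\omega$, write $|\psi|_\omega^2=\int_0^T|\psi(t,\omega_t)|^2dt$. Fix $\psi\in\mathcal V$ and $0<\delta\le1$, and put $F_b(\omega)=\delta\wedge|\psi-\psi_b|_\omega$.

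Let $P$ be the law of $X^{\theta_b,\psi}$. By Lemma 4.1(1), both $\|F_b\|^2_{L^2(P)}$ and $\mathrm{KL}(P\|P_b)$ are at most $C\Delta_b(\psi)$. Hence (4.1) gives $\|F_b\|_{L^2(P_b)}\le C\sqrt{\Delta_b(\psi)}$. Proposition 1.1(2) gives $\mathrm{KL}(P_b\|P_{b+\delta})\le C\delta^2$, so a second use of (4.1) yields
$$\|F_{b+\delta}\|_{L^2(P_b)}\le C\sqrt{\Delta_{b+\delta}(\psi)}+C\delta^2.$$
By the triangle inequality,
$$\mathbb E^{P_b}\big[\delta\wedge|\psi_{b+\delta}-\psi_b|_\omega\big]-C\delta^2\le C\sqrt{\Delta_b(\psi)+\Delta_{b+\delta}(\psi)}.\tag{A.1}$$

For each $\omega$, the map $b\mapsto\psi_b(\cdot,\omega_\cdot)\in L^2(0,T;\mathbb R^p)$ is Lipschitz. It is therefore differentiable almost everywhere and is the integral of its derivative. The measure $db\,P_b(d\omega)$ is equivalent to $db\,P_0(d\omega)$. Fatou's lemma gives
$$\liminf_{\delta\downarrow0}\frac1\delta\int_0^{1-\delta}\mathbb E^{P_b}\big[\delta\wedge|\psi_{b+\delta}-\psi_b|_\omega\big]db\ge\int_0^1\mathbb E^{P_b}\big[1\wedge|\partial_b\psi_b|_\omega\big]db.$$
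The right side is positive, since otherwise $\psi_b=\psi_0$ almost everywhere for every $b$.

By (A.1), Lemma 5.1 now applies with $H$, $\delta_0$ and $\bar\sigma$ independent of $N$. It gives $R_N\ge c\sum_{m\le N}(m+R_N)^{-1}$, and (6.3) completes the proof. $\square$

**Lemma A.2.** *If a positive L-function $\varphi$ satisfies (3.3), there is a sequence $(q_j)$ as in Theorem 3.3 with $\max_{j\le\log_2N}q_j\ln(eN2^{-j})\asymp\varphi(N)$.*

*Proof.* L-functions are closed under differentiation and are eventually monotone [8]. We may therefore assume that $\varphi(N)=\sqrt N$ or $\varphi(N)=o(\sqrt N)$. Put $\Phi(u)=\varphi(2^u)$. All statements below are for large $u$.

Convergence in (3.3) forces $\Phi(u)/u$ to increase to infinity. Hence $\Phi'(u)\ge\Phi(u)/u$, and $\Phi'$ increases. By Cauchy condensation,
$$\sum_j\Phi'(j)^{-1/2}\le\sum_j\sqrt{j/\Phi(j)}<\infty.$$
Since $\Phi'(u)\le\Phi(u+1)$, each of the positive functions $2^{-u/2}\Phi(u)$ and $2^{-u/2}\Phi'(u)$ is constant or tends to zero. Both are therefore nonincreasing. Thus $q_j=\Phi'(\max(j,j_1))$ is admissible for large $j_1$.

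Let $u=\log_2N$, and note that $\ln(eN2^{-j})$ is comparable to $1+u-j$ for $j\le u$. For $j_1\le j\le u$, convexity gives
$$q_j(1+u-j)\le\Phi(u+1)\le\sqrt2\,\Phi(u).$$
The terms with $j<j_1$ are $\mathcal O(u)=\mathcal O(\Phi(u))$.

For the reverse bound, take $j=\lfloor u\rfloor$ if $\Phi'/\Phi$ is bounded away from zero. Otherwise $\Phi'/\Phi$ decreases. Choose $v<u$ with $\Phi(v)=\Phi(u)/e$. Then
$$1=\int_v^u\frac{\Phi'(s)}{\Phi(s)}\,ds\le(u-v)\frac{\Phi'(v)}{\Phi(v)},$$
so $j=\lfloor v\rfloor$ satisfies $q_j(1+u-j)\ge\Phi(u)/(e\sqrt2)$. $\square$

## References

[1] M. Basei, X. Guo, A. Hu and Y. Zhang, *Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon*, arXiv:2006.15316.

[2] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin and C. Szepesvári, *Partial monitoring: classification, regret bounds, and algorithms*, Math. Oper. Res., 39 (2014).

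[3] J. Broder and P. Rusmevichientong, *Dynamic pricing under a general parametric choice model*, Oper. Res., 60 (2012).

[4] A. Cassel, A. Cohen and T. Koren, *Logarithmic regret for learning linear quadratic regulators efficiently*, arXiv:2002.08095.

[5] D. Chazan, M. Zakai and J. Ziv, *Improved lower bounds on signal parameter estimation*, IEEE Trans. Inform. Theory, 21 (1975).

[6] D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin, *The statistical complexity of interactive decision making*, arXiv:2112.13487.

[7] X. Guo, A. Hu and Y. Zhang, *Reinforcement learning for linear-convex models with jumps via stability analysis of feedback controls*, arXiv:2104.09311.

[8] G. H. Hardy, *Orders of Infinity*, Cambridge University Press, 1910.

[9] C. Jia, *Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control*, arXiv:2609.33154.

[10] N. B. Keskin and A. Zeevi, *On incomplete learning and certainty-equivalence control*, Oper. Res., 66 (2018).

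[11] T. Lattimore, *Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret*, Conference on Learning Theory, 2022.

[12] Z. Liu, *Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR*, arXiv:2609.37063.

[13] Z. Liu, *Minimax regret rates for adaptive LQG control on fixed parameter sets*, arXiv:2611.01739.

[14] M. Simchowitz and D. J. Foster, *Naive exploration is optimal for online LQR*, arXiv:2001.09576.

[15] L. Szpruch, T. Treetanthiploet and Y. Zhang, *Exploration-exploitation trade-off for continuous-time episodic reinforcement learning with linear-convex models*, Ann. Appl. Probab., 36 (2026), pp. 959–1001. Numbering refers to arXiv:2112.10264.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] I. Ziemann and H. Sandberg, *Regret lower bounds for learning linear quadratic Gaussian systems*, arXiv:2201.01680.
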